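# Batch Active Preference Learning with Near-Optimal Parallel Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot can learn what a person wants by asking which of two trajectories is better. Batch methods ask $k$ such questions at once, but the guarantee known for determinantal batch selection credits each batch with only one useful answer. We show that a speedup of nearly $k$ is possible for linear rewards over an arbitrary set of trajectories with $d$ features. Our algorithm finds an $\epsilon$-optimal trajectory with $\tilde O(d)$ comparisons in $\mathrm{polylog}(d/\epsilon)$ rounds, however large the set is. The previous general bound, on exponentially large sets, is about $d^2$ comparisons in about $d$ rounds. For a softmax user with inverse temperature $\beta$, we show that the minimax number of batches of size $k$ is
$$\tilde\Theta\left(1+\frac{d+d^2/(\beta\epsilon)^2}{k}\right).$$
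The algorithm picks diverse groups of trajectories by growing a determinant. It then reduces the reward variance inside all the groups at once, although most of their members are never shown to the user.

## 1 Introduction

People find it easier to compare two behaviors than to score one, and so pairwise preferences have become a standard way to teach rewards to robots and other agents [2, 3]. Choosing the questions actively saves human effort. However, a learner that needs each answer before it can pose the next question is slow, and it cannot use several annotators at once.

Batch methods address this by posing $k$ questions together [4]. Bıyık, Wang, Anari and Sadigh [1] select each batch with a determinantal point process (DPP), so that the questions do not duplicate one another; see also [5]. Their experiments support this idea. Their guarantee [1, Theorem 2], however, uses only the first question of each batch. It competes with a sequential strategy after $k$ times as many queries, and so does not show that batching saves any rounds. We study how many rounds it can save.

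> **Problem Definition**: We know a set $\mathcal X$ of $N$ trajectories, given by feature vectors in the unit ball of $\mathbb R^d$. The reward is $f(x)=\omega^\top x$ for an unknown $\omega$ with $\|\omega\|\le1$. A query shows the user any two members of $\mathcal X$. How many batches of $k$ queries are needed to find an $\epsilon$-optimal trajectory, that is, an $x\in\mathcal X$ with $f(x)\ge\max_{\mathcal X}f-\epsilon$?

We judge the returned trajectory because comparisons within $\mathcal X$ need not identify $\omega$. The difficulty is that only feasible trajectories can be shown. On a continuous domain, one can probe many directions around a point in parallel [6]. An arbitrary set need not contain such probes.

The closest result is due to Cohen-Addad et al. [7], who build on Kane, Lovett, Moran and Zhang [8]. Their sieve sorts a random sample and discards a constant fraction of the candidates. It needs about $\log N$ phases of $\tilde O(d)$ comparisons. Sets of trajectories, paths or plans are typically exponentially large, and even an $\epsilon$-net can have $\log N$ of order $d\log(1/\epsilon)$. The bound is then $\tilde O(d^2)$ comparisons in $\tilde O(d)$ rounds.

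Other work treats parts of the question. Few rounds suffice to approximate adaptive submodular objectives [9], but approximating the removed volume of hypotheses does not guarantee a good trajectory. Batched dueling bandits [10] pay for each arm. The effect of a large reward range on softmax feedback has been studied for sequential learners [11, 12].

Our contributions are as follows, where $\tilde O$ hides powers of $\log(d/(\epsilon\delta))$ and $\delta$ is the failure probability.

- We show that one round of $\tilde O(d)$ comparisons halves the total reward variance within any number of groups of trajectories (Theorem 1).
- We use a determinant potential to turn this average guarantee into a partition of all of $\mathcal X$ into cells of nearly constant reward (Theorem 2).
- We find an $\epsilon$-optimal trajectory with $\tilde O(d)$ comparisons in $\tilde O(1)$ rounds, independently of $N$ (Theorem 3).
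- We determine the minimax number of batches, up to logarithmic factors, for every batch size and every level of softmax noise (Theorems 4 and 5).

## 2 Background

A *round* is a list of queries fixed before any of them is answered. An algorithm with $K$ queries in $R$ rounds can be run in at most $K/k+R$ batches of size $k$. We take $\epsilon,\delta\in(0,1/2)$ and write
$$L=\lceil\log_2(8/\epsilon)\rceil,\qquad \ell=\log_2(2dL/\delta),\qquad h=\lceil\log_2(5d)\rceil .$$
We assume $\mathcal X$ is finite. An infinite set can first be replaced by a net.

A user prefers $x$ to $y$ with probability $p(x,y)=1-p(y,x)$, independently at each query. The user is *$\eta$-reliable* if $p(x,y)=1$ whenever $f(x)-f(y)>\eta$. The other probabilities are arbitrary and unknown. This is a stochastic form of the imprecise comparisons of [13], and a noiseless user has $\eta=0$. A *softmax user* has $p(x,y)=1/(1+e^{-\beta(f(x)-f(y))})$.

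Positive definite matrices record what has been learned. We write $|v|_A=(v^\top A^{-1}v)^{1/2}$, so a larger $A$ makes distances shorter. By Cauchy–Schwarz,
$$|f(x)-f(y)|\le(\omega^\top A\omega)^{1/2}\,|x-y|_A. \tag{1}$$
A set has *$A$-radius* at most $r$ if it lies in some $|\cdot|_A$-ball of radius $r$.

The *scatter* of a set $C$ with mean $\bar x$ is
$$S(C)=\sum_{x\in C}(x-\bar x)(x-\bar x)^\top=\frac1{2|C|}\sum_{x,y\in C}(x-y)(x-y)^\top. \tag{2}$$
Replacing $\bar x$ by another point can only increase the first sum in the semidefinite order. Hence disjoint subsets $D_i\subseteq C$ satisfy $\sum_iS(D_i)\preceq S(C)$, and
$$\operatorname{tr}(A^{-1}S(C))\le|C|r^2\quad\text{if $C$ has $A$-radius at most $r$.} \tag{3}$$
If $\bar x_{<i}$ is the mean of $x_1,\dots,x_{i-1}$, the usual variance update gives
$$S(\{x_1,\dots,x_j\})=\sum_{i=2}^j\left(1-\tfrac1i\right)(x_i-\bar x_{<i})(x_i-\bar x_{<i})^\top. \tag{4}$$

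A *family* $\mathcal F$ is a finite list of sets $C\subseteq\mathcal X$ with weights $w_C>0$. Its mass, scatter and energy are
$$M(\mathcal F)=\sum_Cw_C|C|,\qquad S(\mathcal F)=\sum_Cw_CS(C),\qquad E(\mathcal F)=\omega^\top S(\mathcal F)\,\omega .$$
The energy is the weighted reward variance within the sets. A *$g$-refinement* replaces each $C$ by at most $g$ disjoint subsets of weight $w_C$. It may discard points. Refining never increases the scatter.

Finally, let vectors $a_e$ have $\Sigma=\sum_ea_ea_e^\top$ of rank $d'$. The $d'$-DPP whose kernel is their Gram matrix contains $e$ with probability $a_e^\top\Sigma^+a_e$, the *leverage score* of $e$ [14]. Sampling by these scores is a standard way to estimate sums of matrices [15].

## 3 Reducing Reward Variance in One Round

Suppose we want a refinement of $\mathcal F$ with most of the mass and half the energy. Two natural approaches fall short.

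**Sorting Every Set.** Cutting each set into reward quantiles would work. But it requires a query for every member, and our sets will have superpolynomial size.

**Fitting One Reward.** A vector $\hat\omega$ fitted to random comparisons orders most pairs correctly. But the few pairs it gets wrong can carry nearly all the energy.

### 3.1 Scatter Matching

The energy of a refinement depends only on its scatter. We can therefore estimate the scatter that the quantile refinement *would* have, and then use any refinement whose scatter is not much larger.

1. Sample pairs from within the sets according to their leverage scores.
2. Compare each sampled trajectory with random members of its own set. Accept a pair if its two win rates are close to each other and away from $0$ and $1$.
3. From the accepted pairs, compute an upper bound $G$ on the scatter of a refinement by win rates.
4. With no further queries, find a refinement whose scatter is at most $6hG$.

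**Theorem 1.** *Let $0<\theta\le1/(12h)$ and let the user be $\eta$-reliable. Scatter matching uses one round of $d\,(\theta^{-1}\log(2d/\delta))^{O(1)}$ comparisons. With probability at least $1-\delta$, it returns a $g^h$-refinement $\mathcal F'$ of $\mathcal F$, where $g=O(\theta^{-3})$, such that*
$$M(\mathcal F')\ge(1-3h\theta)M(\mathcal F),\qquad E(\mathcal F')\le6h\theta\,E(\mathcal F)+O(h\theta^{-4}\eta^2)\,M(\mathcal F).$$

The proof is in Appendix 7.1. Grouping win rates into bins of width $\gamma$ multiplies the weight of each surviving pair by about $1/\gamma$. A counting argument for tournaments shows that these pairs hold only about $\gamma^2$ of the energy.

## 4 Methods for Batch Preference Learning

We begin with a method for small sets, and then reduce every set to a small one.

**Random Sieve.** Sort a random sample of the remaining candidates and save its winner. Discard every candidate that the sorted order shows cannot be much better than this winner, and repeat. This is the method of [7, 8]. Appendix 7.3 gives a version for $\eta$-reliable users. Its number of rounds grows with the logarithm of the number of candidates.

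**Passive Covering.** Keeping one trajectory from each Euclidean ball of radius $\epsilon$ needs no queries, but it can leave $\epsilon^{-\Omega(d)}$ candidates. By (1), we may use balls of $|\cdot|_A$ instead, for any $A$ with $\omega^\top A\omega\le2$. Our aim is to learn an $A$ for which far fewer balls suffice.

### 4.1 Determinant-Based Partitioning

We maintain a matrix $A$ and a partition of $\mathcal X$ into cells, starting with $A=I$ and a single cell. There are $L$ stages, with $\rho=1,\frac12,\dots,2^{1-L}$. A stage receives cells of $A$-radius at most $\rho$ and returns cells of $A$-radius at most $\rho/2$.

The geometric parameters are
$$\alpha=\frac1{4h},\qquad \tau=\frac{\alpha}{64},\qquad u=(8/\alpha)^2 .$$
The query parameters are
$$J=1024Lh^2,\qquad t=\lceil\log_2(12dJ)\rceil,\qquad \theta=\frac1{12ht}.$$
With $g$ from Theorem 1, put $Q=g^{ht}$, $n=(256Q/\alpha)^2$ and $w=\tau/(n\rho^2)$.

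For a matrix $V$ and a radius $r$, the *greedy search* in a cell starts from any of its points. It repeatedly appends a point of the cell whose $|\cdot|_V$-distance exceeds $(1+2\alpha)r$ from every average of $u$ earlier points, with repetitions allowed. If it reaches $n$ points, we call them a *bundle*. Otherwise it gets stuck.

A stage sets $B=64A$ and $r=\rho/8$. It then repeats the following while $\Phi=\ln(\det B/\det A)$ exceeds $1$.

1. **Select.** Put $V_0=A$ and $T=\lceil\Phi/(2\tau)\rceil$. For $j=1,\dots,T$, run the greedy search in each cell with $V_{j-1}$. If some cell gives a bundle $P_j$, put $V_j=V_{j-1}+wS(P_j)$. If none does, stop selecting.
2. **Split.** If selection stopped at step $j$, every cell is covered by at most $n^u$ balls of $|\cdot|_{V_{j-1}}$ with radius $(1+2\alpha)r$. Split the cells by assigning each point to one such ball. Set $B\leftarrow V_{j-1}$ and $r\leftarrow(1+2\alpha)r$.
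3. **Query.** If instead $T$ bundles were found, give each the weight $w$. Apply scatter matching $t$ times in succession to this family, and let $H$ be the final scatter. Set $A\leftarrow A+H$ and $B\leftarrow B+H$. The cells do not change.

The update of $V_j$ discounts directions that have already been chosen, as conditioning a DPP does in [1]. The matrix $B$ is one that *would* make the cells small, and $\Phi$ measures how far $A$ is from it.

**Theorem 2.** *There is an absolute constant $c$ for which the following holds if the user is $\eta$-reliable with $\eta\le\epsilon/(\ell^c\sqrt{dL})$. The method uses $dL\,\ell^{O(1)}$ comparisons in $L\,\ell^{O(1)}$ rounds. With probability at least $1-\delta/2$, it partitions $\mathcal X$ into at most $2^{L\ell^{O(1)}}$ cells, and any two rewards in a cell differ by at most $\epsilon/2$.*

The proof is in Appendix 7.2. When there are few diverse bundles, a split halves $\Phi$ without any queries. When there are many, querying them together removes an $\Omega(1/h)$ fraction of $\Phi$. In both cases the progress is multiplicative, which is why few rounds suffice.

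## 5 Guarantees & Results

The results of this section are proved in Appendices 7.3 and 7.4.

### 5.1 Reliable Users

Running the sieve on one representative of each cell gives our main result.

**Theorem 3.** *There is an absolute constant $c$ for which the following holds for every $\mathcal X$, every $\omega$, and every $\eta$-reliable user with $\eta\le\epsilon/(\ell^c\sqrt{dL})$. A randomized algorithm returns an $\epsilon$-optimal trajectory with probability at least $1-\delta$, using*
$$dL^2\,\ell^{O(1)}\ \text{comparisons in}\ L\,\ell^{O(1)}\ \text{rounds}.$$
*It performs $\mathrm{poly}(N,d,L,\log(1/\delta))$ real arithmetic operations and eigendecompositions.*

For example, take any family of subsets of $d$ elements, with unknown integer element weights in $[-W,W]$. Divide the indicator vectors by $\sqrt d$ and the weights by $W\sqrt d$, and set $\epsilon=1/(2dW)$. Theorem 3 finds an exact optimum with $d\,\mathrm{polylog}(dW)$ comparisons in $\mathrm{polylog}(dW)$ rounds. The bounds in [7] are $\tilde O(d^2)$ and $O(dW\log(dW))$ comparisons.

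### 5.2 Softmax Users

**Theorem 4.** *For a softmax user whose inverse temperature is at least a known $\beta$, an $\epsilon$-optimal trajectory can be found with probability at least $1-\delta$ using $\tilde O\big(d+d^2/(\beta\epsilon)^2\big)$ comparisons in $L\,\ell^{O(1)}$ rounds.*

In the usual Bradley–Terry units, $\beta$ is the reward scale and $\beta\epsilon$ is the accuracy. At fixed accuracy, the cost is thus polylogarithmic in the reward scale. The bound in [11], which covers the more general setting with contexts, is polynomial in that scale.

### 5.3 Optimality

**Theorem 5.** *Let $d\ge2$ and let $\epsilon$ be below an absolute constant. An algorithm that succeeds with probability $2/3$ on every instance needs, in the worst case:*

1. *$\Omega(dL)$ comparisons, for noiseless or softmax users;*
2. *$\Omega(L/\log(4k))$ batches of size $k$, for noiseless users;*
3. *$\Omega(d^2/(\beta\epsilon)^2)$ comparisons, for softmax users.*

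Put $K^*=d+d^2/(\beta\epsilon)^2$, with $\beta=\infty$ for a noiseless user. By Theorems 3–5, the minimax number of batches of size $k$ is $\tilde\Theta(1+K^*/k)$. Up to logarithmic factors, batching therefore gives a $k$-fold speedup over the best sequential algorithm, until one batch is as large as that algorithm's entire budget.

## 6 Discussion

**Summary.** For linear rewards, restricting a learner to polylogarithmically many rounds increases its worst-case number of comparisons by only a polylogarithmic factor. This needs no assumption on the shape of the trajectory set.

**Limitations.** The results are theoretical. The powers of $\ell$ are large, and the running time is polynomial in $N$, which may be exponential in $d$. The learner may pair any two trajectories, whereas the experiments of [1] draw from a fixed list of pairs. Our optimality statements are minimax, not per instance, and they do not analyze the Active DPP-Mode method of [1].

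**Future Work.** The noiseless upper bound has $L^2$ where the lower bound has $L$. The extra factor comes only from the final sieve, and we do not know whether it is needed. It would also be useful to find a simpler batch rule with the same speedup.

**Conclusion.** Diverse batches can be nearly as useful as the same number of sequential questions, and a determinant is enough to measure the diversity that matters.

## 7 Appendix

### 7.1 Details of Scatter Matching

We prove Theorem 1. Write $\Sigma$, $M$ and $E$ for the scatter, mass and energy of $\mathcal F$. If $\Sigma=0$, return $\mathcal F$. Otherwise work in the range of $\Sigma$, which contains every difference within a set.

Put $a=\theta/8$, $g=\lceil c_0\theta^{-3}\rceil$ and $\gamma=1/g$, where $c_0$ is a large absolute constant. In particular, $\gamma\le a/4$.

A *pair* is a triple $e=(C,x,y)$ with $x,y\in C$. Let $v_e=x-y$ and $\pi_e=w_C/(2|C|)$. For a collection $\mathcal N$ of pairs, define
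$$D(\mathcal N)=\sum_{e\in\mathcal N}\pi_ev_ev_e^\top.$$
By (2), the collection of all pairs gives $\Sigma$.

Within a set $C$, let $\nu$ be the uniform distribution and let $b(x)=\mathbb E_{z\sim\nu}\,p(x,z)$ be the win rate. We use two collections:

- $\mathcal N_-$ contains the pairs with $|b(x)-b(y)|\le\gamma$ and $b(x),b(y)\in[a,1-a]$.
- $\mathcal N_+$ contains the pairs with $|b(x)-b(y)|\le5\gamma$ and $b(x),b(y)\in[a/2,1-a/2]$.

**A Tournament Inequality**

For $U\subseteq C$ and $q>0$,
$$\nu\{x\in U:\ \mathbb E_z[p(x,z)\mathbf 1_U(z)]\le q\}\le2q. \tag{5}$$
This is Landau's counting argument [17]. Call the set $Z$. Since $p(x,z)+p(z,x)=1$,
$$\nu(Z)^2/2=\mathbb E_{x,z}[p(x,z)\mathbf 1_Z(x)\mathbf 1_Z(z)]\le q\,\nu(Z).$$
The same bound holds with $p(z,x)$ in place of $p(x,z)$.

**The Ideal Refinement**

In each set, discard the points with $b(x)\notin[a,1-a]$. By (5), their measure is at most $4a=\theta/2$. Group the rest by win rate into $g$ bins of width $\gamma$. Discard the bins of measure below $\theta\gamma/2$, which loses at most another $\theta/2$.

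The result is a $g$-refinement $\mathcal F^*$, unknown to the learner. Every pair within a bin belongs to $\mathcal N_-$, so (2) gives
$$M(\mathcal F^*)\ge(1-\theta)M,\qquad S(\mathcal F^*)\preceq\frac2{\theta\gamma}D(\mathcal N_-). \tag{6}$$

**Close Win Rates Carry Little Energy**

We claim that
$$\omega^\top D(\mathcal N_+)\omega\le O(\gamma^2/\theta)\,E+O(\eta^2)\,M. \tag{7}$$

Fix $C$, and let $\mu$ and $\sigma^2$ be the mean and variance of $f$ under $\nu$. If $f(x)>\mu+2\sigma/\sqrt a+\eta$, then Chebyshev's inequality gives $b(x)\ge1-a/4$. The symmetric statement holds for low rewards. Hence all rewards that occur in $\mathcal N_+$ lie in an interval of length
$$R_C=4\sigma/\sqrt a+2\eta.$$

Fix a threshold $\lambda$, and put $U=\{z\in C:f(z)\ge\lambda\}$ and $U'=C\setminus U$. Suppose $f(x)>\lambda+\eta$ and $f(y)<\lambda-\eta$. Then $x\in U$ beats all of $U'$, and $y\in U'$ loses to all of $U$. Therefore
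$$b(x)=\nu(U')+\mathbb E_z[p(x,z)\mathbf 1_U(z)],\qquad b(y)=\nu(U')-\mathbb E_z[p(z,y)\mathbf 1_{U'}(z)].$$
If the pair belongs to $\mathcal N_+$, both expectations are at most $5\gamma$. By (5), such pairs have $\nu\times\nu$-measure at most $100\gamma^2$.

Let $\Delta=|f(x)-f(y)|$. Integrating over $\lambda$ in the interval, and counting both orders of a pair, gives
$$\mathbb E\big[(\Delta-2\eta)_+\mathbf 1_{\mathcal N_+}\big]\le200\gamma^2R_C.$$
On $\mathcal N_+$ we have $\Delta^2\le2R_C(\Delta-2\eta)_++8\eta^2$. Thus
$$\mathbb E\big[\Delta^2\mathbf 1_{\mathcal N_+}\big]\le400\gamma^2R_C^2+8\eta^2=O(\gamma^2\sigma^2/\theta+\eta^2).$$
Multiplying by $w_C|C|/2$ and summing over $C$ proves (7).

**The Round of Queries**

We use the following consequence of the matrix Bernstein inequality [16]. Let $Y$ be a random positive semidefinite matrix of order at most $d$, with $\|Y\|\le d$ and $\mathbb EY\preceq I$. For $\xi\in(0,1)$, the average of $O(d\xi^{-2}\log(2d/\delta))$ independent copies is within $\xi$ of $\mathbb EY$ in operator norm, with probability at least $1-\delta/3$.

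Draw $m_0=O(d\gamma^{-4}\log(2d/\delta))$ independent pairs with probabilities
$$q_e=\frac{\pi_e\,v_e^\top\Sigma^{-1}v_e}{\operatorname{rank}\Sigma}.$$
Compare each endpoint with $O(\gamma^{-2}\log(m_0/\delta))$ independent uniform members of its set. A comparison of a point with itself is a coin flip. These queries form one round. By Hoeffding's inequality, all the empirical win rates $\hat b$ are within $\gamma$ of $b$, with probability at least $1-\delta/3$.

Accept a sampled pair if $|\hat b(x)-\hat b(y)|\le3\gamma$ and both rates lie in $[a-\gamma,1-a+\gamma]$. Every sampled pair in $\mathcal N_-$ is then accepted, and every accepted pair is in $\mathcal N_+$. Define
$$\hat D=\frac1{m_0}\sum_{\text{accepted }e}\frac{\pi_e}{q_e}v_ev_e^\top,\qquad G=\frac2{\theta\gamma}\big(\hat D+\gamma^2\Sigma\big).$$

Apply the matrix bound, with $\xi=\gamma^2$, to each of the two matrices
$$Y_\pm=\mathbf 1_{\mathcal N_\pm}(e)\,\frac{\pi_e}{q_e}\,\Sigma^{-1/2}v_ev_e^\top\Sigma^{-1/2}.$$
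The collections $\mathcal N_\pm$ do not depend on the sample. So, with total probability at least $1-\delta$,
$$D(\mathcal N_-)-\gamma^2\Sigma\preceq\hat D\preceq D(\mathcal N_+)+\gamma^2\Sigma.$$
By (7), $\omega^\top G\omega\le O(\gamma/\theta^2)E+O(\eta^2/(\theta\gamma))M$. Together with (6), and for $c_0$ large enough, this gives
$$S(\mathcal F^*)\preceq G,\qquad \omega^\top G\omega\le\theta E+O(\theta^{-4}\eta^2)M. \tag{8}$$

**Finding a Matching Refinement**

Change coordinates so that $G=I$. We construct nested subspaces, starting with the whole space $W_0$.

Given $W_i$ of dimension $d_i>0$, let $\Pi$ be the orthogonal projection onto it, and put $\Lambda=d_i/(\theta M)$. In each set $C$, choose at most $g$ centers from $C$ by exhaustive search, so as to minimize
$$\sum_Cw_C\sum_{x\in C}\min\Big\{\Lambda,\ \min_{\text{centers }z\text{ of }C}\|\Pi(x-z)\|^2\Big\}.$$

The minimum is at most $3d_i$. Indeed, choose a uniformly random center from each part of $\mathcal F^*$. By (2) and (8), the points in these parts have expected cost at most $2\operatorname{tr}(\Pi S(\mathcal F^*)\Pi)\le2d_i$. The other points cost at most $\Lambda\theta M=d_i$.

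Discard the points that pay $\Lambda$, and group the rest by nearest center. This gives a $g$-refinement $\mathcal F_i$ of $\mathcal F$. It loses mass at most $3d_i/\Lambda=3\theta M$, and it satisfies $\operatorname{tr}(\Pi S(\mathcal F_i)\Pi)\le3d_i$.

Let $W_{i+1}$ be spanned by the eigenvectors of $\Pi S(\mathcal F_i)\Pi$ with eigenvalue above $6$. Then $d_{i+1}<d_i/2$, so the construction ends within $h$ steps.

Let $\mathcal F'$ be the common refinement of the $\mathcal F_i$, on the points that all of them keep. It is a $g^h$-refinement with mass at least $(1-3h\theta)M$. Write any vector as $y=\sum_iy_i$ with $y_i\in W_i\cap W_{i+1}^\perp$. By Cauchy–Schwarz and $S(\mathcal F')\preceq S(\mathcal F_i)$,
$$y^\top S(\mathcal F')y\le h\sum_iy_i^\top S(\mathcal F_i)y_i\le6h\|y\|^2.$$
In the original coordinates this says $S(\mathcal F')\preceq6hG$. Now (8) proves Theorem 1. ∎

### 7.2 Details of Determinant-Based Partitioning

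We prove Theorem 2. Give each call of scatter matching failure probability $\delta/(2Jt)$, and abort if more than $J$ query steps are needed. With probability at least $1-\delta/2$, every call succeeds. We assume this below and show that no abort occurs.

Since $\theta=1/(12ht)$, each call keeps at least a $1-1/(4t)$ fraction of the mass. It also halves the energy, up to the noise term. The $t$ calls of a query step therefore turn its family $\mathcal F$ into a $Q$-refinement $\mathcal F'$ with
$$M(\mathcal F')\ge\tfrac34M(\mathcal F),\qquad E(\mathcal F')\le2^{-t}E(\mathcal F)+\ell^{O(1)}\eta^2M(\mathcal F). \tag{9}$$

Throughout a stage:

- $A$ only increases, and $A\preceq B$;
- every cell has $A$-radius at most $\rho$ and $B$-radius at most $r$;
- $r\ge\rho/8$.

These hold at the start, and both kinds of step preserve them.

Initially $\Phi=d\ln64<2^h$. We show by induction over the steps that $\Phi$ never increases and that each split halves it. There are then at most $h$ splits in a stage, so
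$$r\le(1+2\alpha)^h\rho/8\le\sqrt e\,\rho/8. \tag{10}$$

**A Split Halves the Potential**

Since $V_{i-1}\succeq A$, inequality (3) gives
$$\ln\frac{\det V_i}{\det V_{i-1}}\le w\operatorname{tr}\big(V_{i-1}^{-1}S(P_i)\big)\le wn\rho^2=\tau.$$
If selection stops at step $j\le T$, the new potential is at most $(T-1)\tau<\Phi/2$.

**A Query Step Reduces the Potential**

Put $s=(1+\alpha)r$, which is at most $\rho$ by (10). We first check that each point of $P_j$ is at $|\cdot|_{V_{j-1}}$-distance at least $s$ from the mean of any nonempty set of its predecessors.

This is Maurey's argument [18]. An average of $u$ independent uniform draws from that set has expected squared distance at most $\rho^2/u$ from the mean. So some such average is within $\rho/\sqrt u=\alpha\rho/8\le\alpha r$ of the mean. The greedy search keeps the point farther than $(1+2\alpha)r$ from this average, which proves the claim.

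Suppose the parts $D$ of $P_j$ in $\mathcal F'$ contain $n_j$ points in total. Put $H_j=w\sum_DS(D)$, so that $H=\sum_jH_j$ and $H_j\preceq wS(P_j)$. Define
$$A_j=A+\sum_{i\le j}H_i,\qquad B_j=B+\sum_{i\le j}H_i.$$
Then $A\preceq A_j\preceq V_j$.

Let $y_j=\operatorname{tr}(A_{j-1}^{-1}H_j)$. By (3), $y_j\le\tau$. For a lower bound, apply (4) to each part, listed in the order of the greedy search. There are at most $Q$ parts, so the claim above gives
$$y_j\ge\operatorname{tr}(V_{j-1}^{-1}H_j)\ge ws^2\big(n_j-Q(1+\ln n)\big).$$

The two determinants change as follows:
$$\ln\frac{\det A_j}{\det A_{j-1}}\ge\ln(1+y_j)\ge y_j-\frac{\tau^2}2,\qquad \ln\frac{\det B_j}{\det B_{j-1}}\le\operatorname{tr}(B^{-1}H_j)\le wn_jr^2.$$
The last inequality is (3), because $P_j$ lies in one cell.

We have $s^2-r^2\ge2\alpha r^2\ge\alpha\rho^2/32$. By (9), we also have $\sum_jn_j\ge\frac34Tn$. Summing over $j$, the potential decreases by at least
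$$T\tau\left(\frac{3\alpha}{128}-\frac{Q(1+\ln n)}n-\frac\tau2\right).$$
Since $1+\ln n\le2\sqrt n$, each subtracted term is at most $\alpha/128$. The decrease is thus at least $T\tau\alpha/128\ge\alpha\Phi/256$.

A stage therefore has at most $\lceil(256/\alpha)\ln(5d)\rceil\le1024h^2$ query steps. The whole run has at most $J$.

**A Stage Halves the Radius**

At the end of a stage, the eigenvalues of $A^{-1}B$ are at least $1$ and their product is at most $e$. Hence $B\preceq eA$. By (10), each cell has $A$-radius at most $\sqrt e\,r\le e\rho/8<\rho/2$.

**The Matrix Remains Valid**

We show by induction that $\omega^\top A\omega\le2$ at all times. In a query step, $T\tau\le\Phi/2+\tau\le3d$. The family of bundles thus has mass $Twn\le3d/\rho^2$, and its energy is at most
$$(\omega^\top A\omega)\sum_jw\operatorname{tr}\big(A^{-1}S(P_j)\big)\le2T\tau\le6d.$$
Since $\rho\ge\epsilon/16$, inequality (9) gives
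$$\omega^\top H\omega\le6d\,2^{-t}+\ell^{O(1)}d\eta^2/\epsilon^2\le\frac1J.$$
The first term is at most $1/(2J)$ by the choice of $t$, and the second is at most $1/(2J)$ when $c$ is large. Initially $\omega^\top A\omega\le1$, and there are at most $J$ updates. This completes the induction.

By (1), rewards in a final cell differ by at most $2\sqrt2\cdot2^{-L}\le\epsilon/2$.

There are at most $Jt=L\ell^{O(1)}$ rounds, each with $d\ell^{O(1)}$ comparisons. There are at most $hL$ splits, each multiplying the number of cells by at most $n^u=2^{\ell^{O(1)}}$. This proves Theorem 2. ∎

### 7.3 Finding the Best Trajectory

**Sorting with a Reliable User**

Batcher's network [19] sorts $m$ items with $O(\log^2m)$ layers of disjoint comparisons. An exact layer is $1$-Lipschitz in the maximum norm on reward vectors. A layer answered by an $\eta$-reliable user differs from an exact one by at most $\eta$ in each coordinate. The output $y_1,\dots,y_m$ therefore satisfies
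$$|f(y_i)-\varphi_i|\le\zeta=O(\eta\log^2m), \tag{11}$$
where $\varphi_1\ge\dots\ge\varphi_m$ are the sorted rewards.

**Proof of Theorem 3**

Run Theorem 2 and take one candidate from each cell. There are $N'\le2^{L\ell^{O(1)}}$ candidates, and one of them is $\epsilon/2$-optimal.

In each sieve step, draw $m$ of the remaining candidates uniformly with replacement. Sort them into $y_1,\dots,y_m$, and save $y_1$. For a sequence $z_1,\dots,z_i$ and $j\le i$, define
$$Z_j=(\epsilon/4)^2I+\sum_{q<j}(z_q-z_{q+1})(z_q-z_{q+1})^\top.$$
Say that the sequence *covers* $x$ if $|x-z_j|_{Z_j}\le1$ for some $j\le i$.

Start with $z_1=y_1$. Scan the sorted sample and append each point that is not yet covered. Then discard all the candidates that the final sequence covers.

*The sequence is short.* Each appended point at least doubles $\det Z_j$. Bounding the determinant by the trace gives
$$2^{i-1}\le\left(1+\frac{64(i-1)}{d\epsilon^2}\right)^d.$$
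So its length is at most some $\kappa=O(dL)$.

*Discarding is safe.* Let $\varphi'_j$ be the value of $\varphi$ at the position of $z_j$. These values are nonincreasing, so the Euclidean norm of their first $j-1$ differences is at most $\varphi'_1-\varphi'_j$. By (11),
$$(\omega^\top Z_j\omega)^{1/2}\le\epsilon/4+\varphi'_1-\varphi'_j+2\zeta\sqrt\kappa.$$
By (1) and (11), every covered $x$ satisfies
$$f(x)\le f(y_1)+\epsilon/4+2\zeta(1+\sqrt\kappa). \tag{12}$$

*Half the candidates are discarded.* We use sample compression [20]. The final sequence covers the whole sample. Its covered set is determined by an ordered tuple of $i\le\kappa$ indices into the unsorted sample.

Fix such a tuple and the points at those indices. If they cover less than half the candidates, the other $m-i$ draws are all covered with probability at most $2^{-(m-i)}$. By a union bound, the step discards less than half with probability at most $\kappa m^\kappa2^{-(m-\kappa)}$, whatever the user answers.

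A choice of $m=dL\ell^{O(1)}$ makes this at most $\delta/(2\log_2N'+2)$. So, with probability at least $1-\delta/2$, no candidate remains after $\lfloor\log_2N'\rfloor+1$ steps.

Finally, sort the saved points and return the first. The best candidate was discarded at some step. By (11) and (12), the output is within
$$\epsilon/2+\epsilon/4+\eta\sqrt{dL}\,\ell^{O(1)}\le\epsilon$$
of the optimum when $c$ is large. The sieve has $L\ell^{O(1)}$ steps, each with $dL\ell^{O(1)}$ comparisons in $\ell^{O(1)}$ rounds.

*Running time.* The only exhaustive searches are over $n^u$ averages and $n^g$ choices of centers. Both numbers are at most $2^{\ell^{c'}}$ for an absolute constant $c'$. If $N\ge2^{\ell^{c'}}$, these searches are polynomial in $N$. Otherwise, skip the partitioning and run the sieve on $\mathcal X$ itself. ∎

**Proof of Theorem 4**

Run Theorem 3 with failure probability $\delta/2$ and the largest $\eta$ it allows. Let $K$ be its query budget. Ask each query an odd number
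$$O\big((1+(\beta\eta)^{-2})\log(K/\delta)\big)$$
of times within the same round, and use the majority answer.

If a reward gap exceeds $\eta$, each answer is correct with probability at least $\frac12+\frac15\min\{1,\beta\eta\}$. By Hoeffding's inequality, the majority is then wrong with probability at most $\delta/(2K)$.

Consider the user who is always correct on these pairs and follows the majority's distribution on all other pairs. This user is $\eta$-reliable. The two runs can be coupled so that they agree with probability at least $1-\delta/2$. Since $K=\tilde O(d)$ and $\eta^{-2}=\tilde O(d/\epsilon^2)$, the bound follows. ∎

### 7.4 Lower Bounds

We prove Theorem 5 by standard counting and testing arguments.

**Comparisons**

The unit ball of $\mathbb R^{d-1}$ contains a $2\sqrt\epsilon$-separated set of size at least $(2\sqrt\epsilon)^{-(d-1)}$. Lift it to the upper unit hemisphere to obtain $\mathcal X$, and draw $\omega$ uniformly from $\mathcal X$.

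Since $f(x)=1-\|x-\omega\|^2/2$, only $x=\omega$ is $\epsilon$-optimal. Once its coins are fixed, an algorithm with $K$ queries has at most $2^K$ possible outputs. Hence $2^K\ge\frac23|\mathcal X|$, and $K=\Omega(dL)$.

**Batches**

Use the same construction in a plane, with a noiseless user who breaks ties by a fixed rule. A batch corresponds to at most $k$ lines through the origin. They divide the circle into at most $2k$ points and $2k$ open arcs, so the batch has at most $4k$ possible answers.

Thus $R$ batches require $(4k)^R\ge1/(3\sqrt\epsilon)$, and $R=\Omega(L/\log(4k))$.

**Softmax Noise**

Let $\mathcal X=\{\pm1/\sqrt d\}^d$ and $\omega=20\epsilon z$, with $z$ uniform in $\mathcal X$. Each coordinate in which the output differs from $z$ costs $40\epsilon/d$ in reward. An algorithm that succeeds with probability $2/3$ therefore has an expected fraction of wrong coordinates at most $\frac13+\frac1{40}<0.36$.

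Flipping one coordinate of $z$ changes the logit of any query by at most $80\beta\epsilon/d$. Bernoulli distributions whose logits differ by $\Delta$ have Kullback–Leibler divergence at most $\Delta^2/8$. By the chain rule and Pinsker's inequality, the two distributions of a $K$-query transcript have total variation distance at most $20\sqrt K\beta\epsilon/d$.

As in Assouad's lemma [21], each coordinate is then wrong with probability at least $\frac12(1-20\sqrt K\beta\epsilon/d)$. Comparing this with $0.36$ gives $K=\Omega(d^2/(\beta\epsilon)^2)$. ∎
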